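# One Newton Iteration per Period Suffices for Long Moving Horizons of Convex Multiperiod Optimal Power Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a warm-start for moving horizons of convex multiperiod optimal power flow problems, with a global guarantee. Let $T$ be the horizon length and $\nu$ the barrier parameter of one period. We assume bounded data and an offline dispatch, unknown to the method, that satisfies the constraints with margin $\eta$. The horizon must exceed $1/\eta$ by logarithmic factors, and forecasts must be exact or within a stated tolerance. Then $\lceil O(\sqrt{\nu/T}\log(\nu T))\rceil$ full Newton iterations per period keep the dispatch exactly feasible for all time. One iteration suffices once $T$ is at least of order $\nu\log^2(\nu T)$. The long-run average cost is within $O(\log(\nu T)/(\eta T))$ of the offline optimum. Strong regularity, small load changes, and terminal constraints are not needed. Up to logarithmic factors, the cost bound is optimal among all policies, and the iteration count is optimal among short-step schemes. In contrast, the usual equal-weight horizon can force every short-step warm-start to do as much work as a cold start. The nonconvex AC equations are not covered.**

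***Index Terms*—multiperiod OPF, real-time optimization, moving horizon, warm-start, interior-point methods**

## I. Introduction

A multiperiod optimal power flow (OPF) model links the network problems of successive periods through generator ramp limits. It is operated on a moving horizon: $T$ periods are optimized, the first is dispatched, and a new period enters at the far end. Each horizon must be processed before the next one arrives.

Kim and Anitescu [1] proposed to shift the previous solution, initialize the entering period, and solve one quadratic program. Building on [2], they bounded the tracking error by the square of the parameter change. Their bound requires that the change be small and that the solutions be strongly regular. Their experiments suggest more, since with their single-period warm-start one interior-point iteration per horizon already gave accurate results. We ask whether one Newton iteration per period can be *guaranteed* to suffice, through arbitrary load changes and degenerate active sets.

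We consider the problem

$$
\begin{aligned}
\underset{x_t\in X}{\text{minimize}}\quad&\sum_t f_t(x_t),\\
\text{subject to}\quad&s_t(x):=A_tx_t+C_tx_{t-1}+b_t\in\mathcal K,\quad t\ge1,
\end{aligned}\tag{1}
$$

where $X=[-1,1]^n$ holds the scaled variable bounds, $x_0\in X$ is given, and $\mathcal K$ is a convex cone. The loads enter through $b_t$, and the ramp limits couple the periods through $C_t$. After the equalities within each period are eliminated, (1) contains the DC model and the second-order cone and semidefinite relaxations of the AC model [3]. Load-dependent cost terms can be moved into $\mathcal K$ with an epigraph variable. Problem (1) does not contain the nonconvex AC model itself.

Our scheme weights the costs geometrically along the horizon. Shifting the horizon then multiplies every weight by the same factor, which is precisely an update of the barrier parameter. A period enters at the start of the central path, where its data have almost no influence. It reaches high accuracy just as it is due for dispatch.

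Under the boundedness, margin, forecast, and horizon assumptions stated below, Theorem 1 shows that about $\sqrt{\nu/T}$ iterations per period, and at least one, give a feasible and nearly optimal dispatch. The corresponding bound for a cold start is about $\sqrt{\nu T}$. A longer horizon therefore needs *fewer* iterations.

Earlier guarantees are of a different kind. The one-step schemes in [4], [5] treat equality-constrained problems. Wang and Boyd [6] take a few Newton steps with a fixed barrier parameter, without a closed-loop guarantee. The closest result is that of Feller and Ebenbauer [7], who prove that one iteration on a relaxed barrier stabilizes the origin of a time-invariant linear system. The warm-start bounds in [8], [9] need small data changes, and the execution-time certificate in [10] is for a cold start. The cost and feasibility results in [11], [12], [13] assume that each horizon is solved exactly.

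Several ingredients are borrowed. Barriers in the tail of a horizon appear in [14], discounting in economic predictive control in [15], and exact penalties for soft constraints in [16]. Spreading one cold solve over $\Theta(T)$ periods, in the spirit of [17], would give an iteration count of the same order as ours, but on data that are $\Theta(T)$ periods old. The scheme here has no such delay, and its feasibility and cost are proved in closed loop.

Section II constructs the warm-start. Section III gives the tracking scheme and the main theorem. Section IV contains the lower bounds, and Section V concludes. All proofs are in the Appendix.

## II. Warm-start

Let $\mathcal K$ be a closed, pointed convex cone with a logarithmically homogeneous self-concordant barrier $F$ of parameter $\nu_F$. Fix $\mathbf 1\in\operatorname{int}\mathcal K$, write $\preceq$ for the cone order, and define the norm

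$$|u|:=\min\{a\ge0:-a\mathbf 1\preceq u\preceq a\mathbf 1\}.$$

For linear inequalities and the all-ones vector, this is the infinity norm. We make two assumptions on the model.

**(A1)** Each $f_t$ is convex quadratic, possibly linear. We have $0\le f_t\le1$ on $X$ and $|s_t|\le1$ on $X\times X$.

**(A2)** For a known $\eta\in(0,1]$, there is a sequence $z_t\in X$ with $z_0=x_0$ and $s_t(z)\succeq\eta\mathbf 1$ for all $t\ge1$.

Assumption (A1) is a scaling of bounded data. Assumption (A2) says that an operator who knew the whole future could serve the load with a margin. The method does not know $z$. A feasible dispatch may have no feasible successor, so the single-period problem used for initialization in [1] may be infeasible.

The parameters of the method are

$$
\begin{gathered}
\nu=2n+\nu_F+1,\qquad \ell=\log(4\cdot10^4\,\nu T^4),\qquad \theta=\ell/T,\qquad \gamma=\exp(-\theta),\\
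\delta=T^{-2},\qquad P=1000/\eta^2,\qquad W=40\nu T^4/P .
\end{gathered}\tag{2}
$$

They satisfy $PW\gamma^T=10^{-3}$.

At time $k$ the method knows $f_t,A_t,C_t$ and a forecast $b_{t|k}$ for $k\le t<k+T$. We write $s_{t|k}$ for $s_t$ with $b_t$ replaced by this forecast. The whole forecast may be revised at every shift, within the following tolerance.

**(A3)** For $0\le j<T$, we have $|b_{k+j|k}-b_{k+j}|\le\sigma\gamma^{-j}$, where $\sigma=1/(225PW\sqrt T)$.

Exact forecasts satisfy (A3). The tolerance is of order $T^{-1/2}$ at the far end and shrinks geometrically as a period approaches.

### A. Construction of a warm-start point

We tighten the constraints by $\delta$ and give each period one elastic variable $e_t$ with price $P$. A *plan* at time $k$ is $y=(x_t,e_t)_{k\le t<k+T}$, with $x_{k-1}$ fixed at the dispatched value $\bar x_{k-1}$. Here $\bar x_0=x_0$. Define

$$
\begin{aligned}
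\hat s_t&=s_{t|k}(x)+(e_t-\delta)\mathbf 1,\\
Q_k(y)&=\sum_{t=k}^{k+T-1}W\gamma^{t-k}\big(f_t(x_t)+Pe_t\big),\\
\Phi_k(y)&=\sum_{t=k}^{k+T-1}\big(B(x_t)+F(\hat s_t)-\log e_t\big),
\end{aligned}\tag{3}
$$

where $B(x)=-\sum_i\log(1-x_i^2)$. The barrier $\Phi_k$ has parameter $\nu T$. For $\alpha>0$, the function

$$\Psi_k^\alpha:=\alpha Q_k+\Phi_k$$

is self-concordant, and its Hessian is positive definite and block tridiagonal.

Given a plan at time $k$, the warm-start point for time $k+1$ is built in three steps.

1. Dispatch $\bar x_k=x_k$ and fix the variables of period $k$.
2. Replace the old forecasts by the new ones, leaving the variables unchanged.
3. Append $x_{k+T}=0$ and $e_{k+T}=\bar e:=1000(\nu_F+1)$.

The appended values do not depend on the load, and no subproblem is solved. If the old periods keep their weights and the new one receives $W\gamma^T$, the resulting objective is $\Psi_{k+1}^\gamma$.

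### B. Residual analysis of the starting point

We measure the residual of the perturbed optimality conditions by the Newton decrement

$$\lambda(\Psi,y)=\max\{\langle\nabla\Psi(y),h\rangle:\ h^\top\nabla^2\Psi(y)h\le1\}.$$

In this norm, the residual of the warm-start is small however different the new load is from the previous one.

**Proposition 1.** *Assume (A1) and (A3). If $\lambda(\Psi_k^1,y)\le1/9$, then the warm-start point $\tilde y$ lies in the domain of $\Psi_{k+1}^\gamma$, and $\lambda(\Psi_{k+1}^\gamma,\tilde y)\le1/7$.*

## III. Approximate tracking

### A. Following the central path across horizons

As in [1], the first horizon is solved from a cold start. We need only $\lambda(\Psi_1^1,y)\le1/9$. Let

$$K=\big\lceil12\,\ell\sqrt{\nu/T}\,\big\rceil.\tag{4}$$

After each dispatch, the scheme forms the warm-start point, sets $\alpha=\gamma$, and repeats the following $K$ times:

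$$\alpha\leftarrow\gamma^{-1/K}\alpha,\qquad y\leftarrow y-\nabla^2\Psi_{k+1}^\alpha(y)^{-1}\nabla\Psi_{k+1}^\alpha(y).\tag{5}$$

Each iteration solves one linear system and uses no line search.

**Proposition 2.** *Assume (A1) and (A3). Every iteration (5) is well defined, and the plan at each time $k$ satisfies $\lambda(\Psi_k^1,y)\le1/9$.*

To describe what is being tracked, define for a sequence $u$ in $X$

$$
\begin{aligned}
v_t(u)&=\min\{e\ge0:\ s_t(u)+(e-\delta)\mathbf 1\in\mathcal K\},\\
g_t(u)&=f_t(u_t)+Pv_t(u),\qquad J_k(u)=\sum_{t\ge k}\gamma^{t-k}g_t(u).
\end{aligned}
$$

These quantities use the true loads. Period $t$ is feasible for (1) exactly when $v_t(u)\le\delta$. From every time onward, the dispatched sequence is nearly optimal for the infinite-horizon objective $J_k$.

**Proposition 3.** *Assume (A1), (A3), and $T\ge\ell$. For every $k\ge1$ and every sequence $u$ in $X$ with $u_{k-1}=\bar x_{k-1}$,*

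$$J_k(\bar x)\le J_k(u)+P\delta/5.$$

### B. Feasibility and cost of the dispatch

We now return to the hard constraints and undiscounted costs of (1). Let $x^*$ solve (1) over periods $1,\dots,H$ with all data known in advance, and define the excess cost

$$R_H=\sum_{t=1}^H\big(f_t(\bar x_t)-f_t(x_t^*)\big).$$

A faster rate holds if the cost is curved in the variables that couple the periods:

$$h^\top\nabla^2f_t\,h\ge\mu\,|C_{t+1}h|^2\quad\text{for all }h\text{ and }t.\tag{6}$$

For ramp coupling, (6) holds with some $\mu>0$ when every generator has a fixed positive quadratic cost coefficient.

**Theorem 1.** *Assume (A1)–(A3) and*

$$T\ge2L\ell,\qquad L:=\big\lceil(10/\eta)\log(64/\eta)\big\rceil.\tag{7}$$

*The scheme takes the $K$ Newton iterations in (4) per period, and $K=1$ if $T\ge144\,\nu\ell^2$. Its dispatch has the following properties.*

*(a) It is exactly feasible: $\bar x_t\in X$ and $s_t(\bar x)\in\mathcal K$ for every $t\ge1$.*

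*(b) For every $H\ge1$,*

$$\frac{R_H}{H}\le\frac{107\,\ell}{\eta T}+\frac{2P}{H}.$$

*(c) If (6) holds with $\mu>0$, then also*

$$\frac{R_H}{H}\le\frac{2P^2\ell^2/\mu+4P}{T^2}+\frac{4P}{H}.$$

Part (a) needs an argument because discounting rewards postponing a violation. The margin outweighs this reward. Mixing the dispatch with $z$ creates slack, and slack permits a larger share of $z$ in the next period. A correction can therefore grow at the exponential rate $\eta/10$, which by (7) exceeds the discount rate. Any violation could thus have been removed earlier at a lower cost, contradicting Proposition 3.

## IV. Worst-case instances

We call a method a *short-step scheme* if it keeps a plan for the next $T$ periods with every $x_t\in\operatorname{int}X$, dispatches the first period of the plan, and changes the plan only by steps $h$ with

$$\sum_t h_t^\top\nabla^2B(x_t)h_t\le1/4.\tag{8}$$

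The initial plan and each appended value may be chosen freely from the data then available. Auxiliary variables and side computations are not charged. The class contains (5). It also contains every method whose steps have local norm at most $1/2$ for the logarithmic barrier of the bounds plus any convex function.

Forecasts are exact in this section. Our main example is a *fleet* of $G$ generators with

$$x_t\in[-1,1]^G,\qquad x_0=0,\qquad |x_{t,g}-x_{t-1,g}|\le1,\qquad\text{cost }\ \frac{\pi_t}{G}\sum_gx_{t,g},\tag{9}$$

where the prices satisfy $|\pi_t|\le2$. After scaling, (A1) and (A2) hold with $\eta=1/3$ and $\nu=4G+1$. Costs for the fleet are stated in the units of (9), which are four times those of (A1).

### A. The equal-weight horizon

The usual formulation, used in [1], minimizes the unweighted cost of the next $T$ periods under hard constraints and without terminal conditions. It can lose feasibility, near-optimality, and the benefit of a warm-start. The first statement in (b) is a ramp-constrained instance of an effect known in economic predictive control [18].

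**Proposition 4.** *(a) There is an instance with three generators and linear constraints, satisfying (A1) and (A2) with $\eta=1/32$, on which the exactly solved equal-weight moving horizon becomes infeasible for every $T$.*

*(b) Consider the fleet with $\pi_t=(-1)^t(2-1/t)$ and $T$ even. The exactly solved equal-weight moving horizon has $R_H\ge H/2$. Moreover, let $0<\epsilon<1/(64T)$. A short-step scheme whose plans are feasible and $\epsilon$-optimal for the equal-weight horizons takes at least*

$$\tfrac12\sqrt{GT}\,\log\frac1{64T\epsilon}$$

*steps in each of the first $T$ shifts.*

For small $\epsilon$, this is the order of the cold-start bound $O(\sqrt{\nu T}\log(\nu T/\epsilon))$.

### B. Limits on other schemes

The next bound holds for any weights and any warm-start. Its proof measures distance in logarithms of slacks, following the geometric view of Nesterov and Todd [19].

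**Proposition 5.** *Let $0<\epsilon\le1/256$, and let $H\ge8T$ be a multiple of 3. There is a distribution of prices for the fleet such that every short-step scheme that dispatches feasibly with $\mathbb E R_H\le\epsilon H$ takes, in expectation, at least*

$$\tfrac1{50}\sqrt{G/T}\,\log(1/\epsilon)$$

*steps per period on average.*

On the fleet, Theorem 1 attains $\epsilon=O(\ell/T)$. The count (4) is therefore optimal in this class up to rounding and a logarithmic factor. If $T\ge\nu^c$ for a fixed $c>0$ and $T$ is large, that factor is a constant.

The last proposition places no limit on computation.

**Proposition 6.** *Consider any policy that sees only the next $T$ periods. All instances below satisfy (A1) and (A2).*

*(a) If $\eta\le1/12$ and $T<1/(12\eta)$, the policy cannot guarantee feasibility on all instances.*

*(b) Let $\eta=1/(3N)$ for a positive integer $N\le T$, and let $H$ be a multiple of $3N+T$. If the policy dispatches feasibly, some instance with linear costs has $\mathbb ER_H/H\ge1/(48\eta T)$. Some instance satisfying (6) with $\mu=1$ has $\mathbb ER_H/H\ge1/(1152\eta^2T^2)$.*

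Thus (7) and Theorem 1(b) are sharp in $\eta$ and $T$ up to logarithmic factors. Theorem 1(c) is sharp in $T$ in the same sense.

## V. Conclusion

Geometric weights turn the shift of a moving horizon into a step along a central path. For convex models with an offline margin, accurate forecasts, and a long enough horizon, one Newton iteration per period then gives exact feasibility and nearly the best worst-case cost that the look-ahead allows.

The constants have not been optimized, and (7) excludes horizons as short as the $T=10$ tested in [1]. Network changes are covered if they are known on entering the horizon, but unforeseen outages are not. A comparable global guarantee for the nonconvex AC equations remains open.

## Appendix

We use the following standard facts [20, Ch. 2], [21, Ch. 5]. Let $\Gamma$ be self-concordant with positive definite Hessian. Write $\|h\|_y$ for its Hessian norm at $y$, and put $r=\|h\|_y$.

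- **(S1)** If $r<1$, then $y+h$ is in the domain, $\nabla^2\Gamma(y+h)\succeq(1-r)^2\nabla^2\Gamma(y)$, and $\langle\nabla\Gamma(y+h)-\nabla\Gamma(y),h'\rangle\le\frac r{1-r}\|h'\|_y$ for all $h'$.
- **(S2)** If $y+h$ is in the domain, then $\langle\nabla\Gamma(y+h)-\nabla\Gamma(y),h\rangle\ge r^2/(1+r)$.
- **(S3)** If the decrement is $\lambda<1$, the full Newton step stays in the domain and leaves a decrement of at most $(\lambda/(1-\lambda))^2$.
- **(S4)** If $\Gamma$ is a barrier with parameter $\vartheta$, then $|\langle\nabla\Gamma(y),h\rangle|\le\sqrt\vartheta\,r$. Also, $\langle\nabla\Gamma(y),y'-y\rangle\le\vartheta$ for $y'$ in the closure of the domain.
- **(S5)** For $s\in\operatorname{int}\mathcal K$ and $u\in\mathcal K$, we have $\|u\|_s\le-\langle\nabla F(s),u\rangle$ and $-\langle\nabla F(s),s\rangle=\nu_F$.

Put $a(s)=-\langle\nabla F(s),\mathbf 1\rangle$. Any $u$ is the difference of the two cone elements $(|u|\mathbf 1\pm u)/2$, so (S5) gives

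$$\|u\|_s\le a(s)|u|,\qquad|\langle\nabla F(s),u\rangle|\le a(s)|u|.\tag{10}$$

### A. Proof of Proposition 1

*Dispatch.* Fixing period $k$ restricts the maximum that defines $\lambda$ to a subspace. The decrement remains at most $1/9$.

*Revision.* Let $t=k+j$ with $1\le j<T$. The derivative in the coordinate $e_t$ is $PW\gamma^j-a(\hat s_t)-1/e_t$. By (10), this coordinate direction has local norm at most $a(\hat s_t)+1/e_t$. Since the decrement is at most $1/9$,

$$a(\hat s_t)\le a(\hat s_t)+1/e_t\le\tfrac98PW\gamma^j.$$

By (A3), the revision $u_t=b_{t|k+1}-b_{t|k}$ satisfies $|u_t|\le2\sigma\gamma^{-j}$. Hence

$$\|u_t\|_{\hat s_t}\le\tfrac94PW\sigma=\frac1{100\sqrt T}.$$

The combined revision therefore has norm at most $1/100$ for the barrier $\sum_tF(\hat s_t)$ on the product cone.

Apply (S1) to that barrier. The slacks remain interior. The derivative of the objective along any $h$ changes by at most $1/99$ times the old local norm of $h$. The new local norm is at least $0.99$ times the old one. The decrement is now at most $(1/9+1/99)/0.99<1/8$.

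*Appending.* Let $t=k+T$ and $u=s_{t|k+1}(x)-\delta\mathbf 1$, so that the new slack is $\bar e\mathbf 1+u$. We have $a(\bar e\mathbf 1)=\nu_F/\bar e\le10^{-3}$ and $|u|\le2+\sigma\gamma^{-T}\le7$. By (10), $r:=\|u\|_{\bar e\mathbf 1}\le0.007$, and the new slack is interior.

Let $h$ have local norm at most one for $\Psi_{k+1}^\gamma$. Denote its components in $x_{t-1},x_t,e_t$ by $h',h'',h_e$, and put $w=A_th''+C_th'$. The Hessian of $B$ ensures that $x_{t-1}\pm h'$ and $\pm h''$ lie in $X$. Then (A1) gives $|w|\le1$ and $|\langle\nabla f_t(0),h''\rangle|\le1$.

We have $\nabla B(0)=0$ and $PW\gamma^T=(\nu_F+1)/\bar e$. The derivative of the appended terms along $h$ therefore equals

$$W\gamma^T\langle\nabla f_t(0),h''\rangle+\langle\nabla F(\bar e\mathbf 1),w\rangle+\langle\nabla F(\bar e\mathbf 1+u)-\nabla F(\bar e\mathbf 1),\,w+h_e\mathbf 1\rangle.$$

The first term is at most $10^{-6}$. The second is at most $10^{-3}$ by (10). Since $\|w+h_e\mathbf 1\|_{\bar e\mathbf 1+u}\le1$, the third is at most $r/(1-r)^2\le0.0072$ by (S1).

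The old terms contribute at most $1/8$, because appending only increases the Hessian. The total is less than $1/7$. ∎

### B. Proof of Proposition 2

Let $q=\gamma^{-1/K}$. By (4), $\theta/K\le1/(12\sqrt{\nu T})$, so $q-1\le0.0875/\sqrt{\nu T}$. Omitting the time index,

$$\nabla\Psi^{q\alpha}=q\nabla\Psi^\alpha-(q-1)\nabla\Phi,\qquad\nabla^2\Psi^{q\alpha}\succeq\nabla^2\Psi^\alpha\succeq\nabla^2\Phi.$$

If $\lambda(\Psi^\alpha,y)\le1/7$, then (S4) gives

$$\lambda(\Psi^{q\alpha},y)\le\tfrac17+(q-1)\big(\tfrac17+\sqrt{\nu T}\big)\le\tfrac17+\tfrac1{10}<\tfrac14.$$

By (S3), the Newton step is well defined and leaves a decrement of at most $1/9$. After $K$ repetitions, $\alpha=1$. Proposition 1 and induction on $k$ complete the proof. ∎

### C. Proof of Proposition 3

Let $y$ be the plan at time $k$, and let $y'=y+h$ lie in the closure of the domain. Put $r^2=h^\top\nabla^2\Phi_k(y)h$ and $p^2=h^\top\nabla^2Q_kh$. Applying (S2) to $h/2$ and (S4) at $y+h/2$ gives

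$$\langle\nabla\Phi_k(y),h\rangle\le2\nu T-\frac{r^2}{2+r}.$$

Since $Q_k$ is quadratic, Proposition 2 yields

$$
\begin{aligned}
Q_k(y)-Q_k(y')&=\langle\nabla\Phi_k(y)-\nabla\Psi_k^1(y),h\rangle-p^2/2\\
&\le2\nu T-\frac{r^2}{2+r}+\frac{r+p}9-\frac{p^2}2\le3\nu T.
\end{aligned}\tag{11}
$$

Let $x$ be the $x$-part of the plan. By (A3), its elastic variables satisfy $e_t\ge v_t(x)-\sigma\gamma^{k-t}$. For any $u$ with $u_{k-1}=\bar x_{k-1}$, the values $(u_t,\ v_t(u)+\sigma\gamma^{k-t})$ form an admissible $y'$.

Extend $x$ arbitrarily in $X$ beyond the horizon. We have $0\le g_t\le3P$ and $1-\gamma\ge\theta/2\ge1/(2T)$. Dividing (11) by $W$ gives

$$J_k(x)-J_k(u)\le\frac{3\nu T}W+2TP\sigma+\frac{3P\gamma^T}{1-\gamma}\le\frac{4\nu T}W=\frac P{10T^3}.$$

Let $V_k(\xi)$ be the infimum of $J_k(u)$ over sequences with $u_{k-1}=\xi$. Since $x_k=\bar x_k$, we obtain

$$g_k(\bar x)+\gamma V_{k+1}(\bar x_k)\le V_k(\bar x_{k-1})+\frac P{10T^3}.$$

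Sum these inequalities from time $k$ onward with weights $1,\gamma,\gamma^2,\dots$. The functions $V_k$ are uniformly bounded, so

$$J_k(\bar x)\le V_k(\bar x_{k-1})+\frac P{10T^3(1-\gamma)}\le V_k(\bar x_{k-1})+\frac{P\delta}5.\qquad∎$$

### D. Proof of Theorem 1

Condition (7) implies $T\ge\ell$, $\gamma^L\ge1/2$, and $\delta\le\theta\le\eta/4$. We use repeatedly that $v_t$ is 1-Lipschitz in $s_t$ for the norm $|\cdot|$. We also use that $|C_t(\xi-\xi')|\le2$ for $\xi,\xi'\in X$, which follows from (A1).

*Step 1: a comparison inequality.* Let $m\ge1$ and $\beta\in(0,1]$, and put $\beta_t=\beta\exp(-\eta|t-m|/10)$. Let $u$ be a sequence in $X$ that agrees with $\bar x$ before period $m$. Define

$$v_t'=\big((1-\beta_t)v_t(u)-\eta\beta_t/4\big)_+ .$$

We claim that

$$\sum_{t\ge m}\gamma^{t-m}\big(g_t(\bar x)-f_t(u_t)-Pv_t'\big)\le\frac{2P\delta}5+\frac{106\beta}\eta.\tag{12}$$

Set $u_t'=(1-\beta_t)u_t+\beta_tz_t$. Then

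$$s_t(u')=(1-\beta_t)s_t(u)+\beta_ts_t(z)+(\beta_{t-1}-\beta_t)C_t(z_{t-1}-u_{t-1}).$$

We have $|\beta_{t-1}-\beta_t|\le\eta\beta_t/8$ and $s_t(z)-\delta\mathbf 1\succeq(\eta/2)\mathbf 1$. It follows that $v_t(u')\le v_t'$. Convexity gives $f_t(u_t')\le f_t(u_t)+\beta_t$, and $\sum_t\beta_t\le21\beta/\eta$.

Let $k=\max\{1,m-L\}$, and replace $u_{k-1}'$ by $\bar x_{k-1}$. If $k=1$, nothing changes, because $u_0=z_0=x_0$. Otherwise $v_k$ increases by at most $2\beta_{k-1}\le\beta\eta/32$, at a cost of at most $32\beta/\eta$. Proposition 3 now gives

$$\sum_{t\ge k}\gamma^{t-k}\big(g_t(\bar x)-f_t(u_t)-Pv_t'\big)\le\frac{P\delta}5+\frac{53\beta}\eta.$$

The terms with $t<m$ are nonnegative, and $\gamma^{m-k}\ge1/2$. This proves (12).

*Step 2: feasibility.* Suppose that $v_m(\bar x)>\delta$ for some $m$. Apply (12) with $u=\bar x$ and $\beta=4\delta/\eta$. Every term on the left is nonnegative, and the term $t=m$ is at least $P\delta$. The right side equals $(0.4+0.424)P\delta<P\delta$. This contradiction proves (a).

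*Step 3: cost.* Extend $x^*$ by $x_t^*=\bar x_t$ for $t>H$. By (a), $v_t(x^*)\le\delta$ for $t\ne H+1$, while $v_{H+1}(x^*)\le1+\delta$. Define

$$S_m=\sum_{t\ge m}\gamma^{t-m}\big(f_t(\bar x_t)-f_t(x_t^*)\big),\qquad\Delta_t=|C_{t+1}(\bar x_t-x_t^*)|.$$

For $1\le m\le H$, let $u$ follow $\bar x$ before period $m$ and $x^*$ from period $m$ onward. We bound $S_m$ in two ways. First, we apply (12) with $\beta=1$, for which $v_m'=0$ and $v_t'\le v_t(x^*)$ for $t>m$. Second, we apply Proposition 3 at time $m$, using $v_m(u)\le v_m(x^*)+\Delta_{m-1}$. Together these give

$$S_m\le\frac{2P\delta}{1-\gamma}+P\gamma^{H+1-m}+\min\{106/\eta,\ P\Delta_{m-1}\}.$$

Since $S_{H+1}=0$, we have $R_H=S_1+(1-\gamma)\sum_{m=2}^HS_m$. Moreover $\Delta_0=0$, $2\delta/(1-\gamma)\le1$, and

$$\gamma^H+(1-\gamma)\sum_{m=2}^H\gamma^{H+1-m}=\gamma.$$

Using $1-\gamma\le\theta$, we obtain

$$R_H\le2P+\frac{2PH}{T^2}+\theta\sum_{t=1}^{H-1}\min\{106/\eta,\ P\Delta_t\}.\tag{13}$$

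Since $\ell\ge10$, condition (7) gives $\eta T\ge800$, and hence $2P/T^2\le\ell/(\eta T)$. Taking the first entry of each minimum in (13) proves (b).

For (c), the dispatch is feasible and $x^*$ is optimal. First-order optimality and (6) give $R_H\ge\frac\mu2\sum_{t\le H}\Delta_t^2$. Substituting $\theta P\Delta_t\le\mu\Delta_t^2/4+\theta^2P^2/\mu$ in (13) yields

$$R_H\le2P+2PH/T^2+R_H/2+H\theta^2P^2/\mu,$$

which is (c). ∎

### E. Proof of Proposition 4

(a) Index three generators modulo 3, each with range $[-1,1]$ and ramp limit $1/2$. In period $t$, with $i=t\bmod3$, impose

$$x_{t,i+1}\ge2x_{t,i}+1/2.$$

The sequence $(z_{t,i},z_{t,i+1},z_{t,i+2})=(-1/4,1/8,1/8)$ has slack at least $1/8$ in all these constraints. Take $x_0=z_0$ and divide the rows by 4, so that $\eta=1/32$.

Write $u_t=x_{t,t\bmod3}$. Let $f_1=(1-u_1)/2$ and $f_t=0$ for $t>1$. The values

$$(x_{t,i},x_{t,i+1},x_{t,i+2})=(u_t,\ 2u_t+1/2,\ 1/4),\qquad u_t=2^{t-T-4},$$

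are feasible for the first horizon. Its exact solution therefore dispatches some $u_1>0$. Every feasible continuation satisfies $u_{t+1}\ge x_{t,i+1}-1/2\ge2u_t$, so none exists for all time.

(b) Put $c_t=2-1/t$ and split a horizon into consecutive pairs $(t,t+1)$. Suppose that it starts in an even period. For one generator, a pair costs

$$c_tx_t-c_{t+1}x_{t+1}=-c_{t+1}+c_t(x_t-x_{t+1}+1)+(c_{t+1}-c_t)(1-x_{t+1}).\tag{14}$$

The last two terms are nonnegative. Hence $(0,1,0,1,\dots)$ is the unique optimum from any initial state. By symmetry, $(0,-1,0,-1,\dots)$ is the unique optimum for an odd start. The exact dispatch is thus identically zero. Choosing 1 in odd periods and 0 in even periods costs at most $-H/2$, so $R_H\ge H/2$.

In the first $T$ shifts, every pair has $c_{t+1}-c_t\ge1/(4T^2)$. Consider an $\epsilon$-optimal feasible plan with an even start. By (14), the quantity $(x_t-x_{t+1}+1)+(1-x_{t+1})$ averages at most $8T\epsilon$ over generators and pairs. In at least three quarters of these pairs, both entries are therefore within $32T\epsilon$ of their optimal values. The same holds for an odd start.

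The $GT/2$ second entries of one horizon become the first entries of the next. For at least $GT/4$ of them, a bound slack must grow from at most $32T\epsilon$ to at least $1/2$.

Since $|\log(1+a)|\le2|a|$ for $|a|\le1/2$, a step satisfying (8) changes the vector of logarithms of the bound slacks by at most 1 in Euclidean norm. The step bound follows. ∎

### F. Proof of Proposition 5

Use blocks of three periods with prices $(0,-1,\xi)$, where each $\xi$ is independently uniform on $\{0,2\}$. For one generator, the optimal middle value is 1 if $\xi=0$. If $\xi=2$, the optimal last two values are $(0,-1)$. Both optima are reachable from any state.

Let $r\ge0$ be the excess cost of one generator on one block. These quantities sum to $GR_H$. Let $q=1-x$ be the dispatched upper slack in the middle period. If $\xi=0$, then $r=q$. If $\xi=2$, the ramp limit gives $r\ge1-q$.

Put $\Lambda=\log(1/(2\sqrt\epsilon))$, and let $\chi(q)$ be $\log(1/(2q))$ clipped to $[0,\Lambda]$. Then

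$$\chi(q)\ge\Lambda(1-r/\sqrt\epsilon)\ \text{ if }\xi=0,\qquad\chi(q)\le\Lambda r/\sqrt\epsilon\ \text{ if }\xi=2.$$

At least $H/4$ blocks have their middle period outside the first horizon. For such a block, the slack $q_0$ assigned when that period is appended is independent of $\xi$. Since $1-\xi=\pm1$ has mean zero,

$$\mathbb E|\log q-\log q_0|\ge\mathbb E\big[(1-\xi)(\chi(q)-\chi(q_0))\big]\ge\Lambda\big(\tfrac12-\mathbb Er/\sqrt\epsilon\big).$$

Sum over these blocks and all generators. The expected total change of the logarithmic upper slacks is at least $G\Lambda H(1/8-\sqrt\epsilon)\ge G\Lambda H/16$.

By (8) and the Cauchy–Schwarz inequality, one step contributes at most $\sqrt{GT}$ to this total. Finally, $\Lambda\ge\frac38\log(1/\epsilon)$ and $3/128>1/50$. ∎

### G. Proof of Proposition 6

(a) Take one generator with ramp limit $6\eta$ and $x_0=0$. In one sufficiently late period $m$, require either $x_m\ge1/2$ or $x_m\le-1/2$. After the rows are divided by 3, ramping at half speed to $\pm1$ gives margin $\eta$ in either case. The policy chooses $x_{m-T}$ before it learns the requirement. It can meet both only if $12\eta T\ge1$.

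(b) Use a scalar $x_t\in[-1,1]$ with $x_0=0$, and a purchased ramp capability $a_t\in[0,1]$, subject to $|x_t-x_{t-1}|\le a_t/N$. After the rows are divided by 3, the choice $x_t=0$, $a_t=1$ has margin $\eta$.

Each epoch consists of $2N$ periods with zero cost, $T$ periods with cost $a_t$, and $N$ periods with cost $a_t-\xi x_t$. The signs $\xi=\pm1$ are independent and uniform.

Let $x^\circ$ be the dispatch in the last free period, and let $D$ be the sum of $a_t$ over the rest of the epoch. The value $x^\circ$ is independent of $\xi$. Afterward $|x_t-x^\circ|\le D/N$, so the epoch costs at least

$$D-\xi Nx^\circ-D=-\xi Nx^\circ,$$

which has mean zero.

An offline dispatch moves to $x=\xi$ during the free periods, stays there, and pays $-N$. Shifting the costs and dividing them by 4 enforces (A1). The expected excess per period is then at least $N/(4(3N+T))\ge1/(48\eta T)$.

For the second claim, add $x_t^2/2$ to every cost before scaling, so that (6) holds with $\mu=1$. The policy's expected cost remains nonnegative. The offline choice $x=\xi N/(3N+T)$ pays at most $-N^2/(2(3N+T))$ per epoch. After scaling, the expected excess per period is at least $N^2/(8(3N+T)^2)\ge1/(1152\eta^2T^2)$. In both cases, some choice of signs attains the average. ∎
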